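\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{prob}{Problem}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newdefinition{exm}{Example}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Optimal Consumption, Investment and Long-Term Insurance with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor chooses consumption, investment and insurance in a regime switching economy. Her claims do not depend on her wealth, she must remain solvent, and insurance is priced by the expected value principle. The usual continuous-time models offer cover for the next instant only. We allow contracts of any maturity, with any dependence on history, bought at any time. For Inada utilities satisfying two growth conditions, and wealth above the solvency threshold, we prove that an optimal policy exists and that instantaneous contracts are strictly suboptimal. In every optimal policy, all premiums precede all indemnities. Premiums are paid only at record lows of loaded, normalized marginal utility, and after a stopping time the investor is fully insured for life. This time is almost surely finite under an explicit impatience condition. If the regime affects only the insurance market, a single lifetime deductible is optimal. With one regime and the impatience condition, final normalized marginal utility, relative to its initial value, has a power law that depends on the loading alone. For power utility, long-run normalized consumption is then exactly Pareto, with index equal to relative risk aversion divided by the loading.
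\end{abstract}
\end{frontmatter}

\section{Introduction}

Since \citet{merton}, consumption and investment in continuous time have been chosen to maximize expected discounted utility. An investor who is also exposed to accidents or lawsuits must decide in addition what insurance to buy. For one period, the answer is due to \citet{arrow}. When the premium is a fixed multiple of the expected indemnity, a deductible is the best of \emph{all} contracts.

\citet{briys}, \citet{gollier94}, \citet{touzi} and \citet{moore} brought insurance demand into continuous time. Building on \citet{sotomayor}, \citet{zou} let both the financial market and the insurance market depend on a Markov chain. They found that the investor either buys no insurance or applies a deductible to each claim. In these models a contract covers only the next instant, so Arrow's question is answered within a small class of contracts. The restriction matters particularly under regime switching. The products that motivate \citet{zou}, credit default swaps and equity-linked policies, run for years. Moreover, if the loading follows an underwriting cycle, an investor would like to buy in a soft market the cover that she will need in a hard one.

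Longer contracts have been studied from other angles. With several losses and one decision date, an aggregate deductible is optimal; see \citet{gs} and \citet{cohen}. \citet{venezia} consider contracts under which a claim raises later premiums. With fair prices and a customer who is free to leave, the optimal contract guarantees a consumption level that is only revised upwards; see \citet{harris}, \citet{hendel} and \citet{ghili}. We borrow the freedom to leave from that literature. At fair prices, however, an investor with enough capital insures everything at once. A loading makes her weigh insurance against saving, the trade-off stressed by \citet{gollier03}. We know of no earlier solution of this trade-off over all long-term contracts.

In this paper, we solve it in the market of \citet{zou}. We take claims that do not depend on wealth, we require solvency, and we impose the utility assumptions of Section \ref{sec_model}. Let $Z$ be optimal discounted marginal utility divided by the state price density, and let $\theta(t)$ be the current loading. We obtain the following results.

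\begin{itemize}
\item[1.] The process $Z$ is a martingale that never exceeds $K_t=\inf_{s\le t}(1+\theta(s))Z_s$. Let $\tau$ be the first time that $Z=K$. No optimal policy pays an indemnity before $\tau$ or a premium from $\tau$ on. After $\tau$, claims no longer affect consumption (Theorem \ref{th_structure}).
\item[2.] The time $\tau$ is finite with positive probability. It is finite almost surely under the impatience condition \eqref{impatient} (Theorem \ref{th_finite}).
\item[3.] If the regime affects only the insurance market, one optimal contract is a deductible that is paid once and then disappears for life (Theorem \ref{th_deductible}).
\item[4.] With one regime and under \eqref{impatient}, $Z_\tau/Z_0$ has the law of $(1+\theta)\mathcal U^{\theta}$, where $\mathcal U$ is uniform. This holds whatever the utility, the claim frequency and the claim sizes. With several regimes and under \eqref{impatient}, the law for the smallest loading is a lower bound in convex order (Theorem \ref{th_law}).
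\item[5.] Restricting the investor to instantaneous contracts strictly lowers her value (Theorem \ref{th_gap}).
\end{itemize}

Our method is convex duality, in the spirit of \citet{jouini} and \citet{ks}. The calculation that turns a martingale stopped at a function of its running extremum into a power law is due to \citet{azema}; see also \citet{carraro}. Our contribution to that point is to show that optimal marginal utility is such a martingale.

Section \ref{sec_model} sets out the model. Section \ref{sec_ver} identifies the budget set and proves verification and existence. Section \ref{sec_opt} describes the optimal strategies. Section \ref{sec_econ} studies long-run consumption and the advantage of long-term contracts, and Section \ref{sec_con} concludes.

\section{The Model}\label{sec_model}

The regime $\epsilon$ is an irreducible, right-continuous Markov chain on $\{1,\dots,S\}$, with a given initial state and stationary distribution $(p_i)$. Given the path of $\epsilon$, claims arrive as a Poisson process with rate $\lambda_{\epsilon(t)}>0$. A claim in regime $i$ has an independent size with law $F_i$ on $(0,\infty)$ and finite mean $\ell_i$. Let $L_t$ be the total amount and $n_t$ the number of claims up to time $t$. The Brownian motion $W$ is independent of $(\epsilon,L)$. We use the augmented natural filtration $(\F_t)$ and write $E_\rho=E[\,\cdot\,|\F_\rho]$.

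The \emph{event times} $T_1<T_2<\cdots$ are the times of claims and regime switches. Their intensity is bounded by a constant $\Lambda$. By martingale representation, every martingale is the sum of an integral with respect to $W$ and a purely discontinuous local martingale, and it jumps only at event times.

In regime $i$ the interest rate is $r_i>0$, the stock has drift $\mu_i$ and volatility $\sigma_i>0$, and the loading is $\theta_i>0$. Put $\kappa_i=(\mu_i-r_i)/\sigma_i$ and $\gamma_i=\kappa_i^2/2$. We write $r(t)=r_{\epsilon(t)}$, and similarly for other coefficients. Subscripts $\min$ and $\max$ denote extremes over regimes. For a discount rate $\delta>0$, define
\[
B_t=e^{\int_0^t r(s)ds},\quad D_t=e^{-\int_0^t\kappa(s)dW_s-\int_0^t\gamma(s)ds},\quad H_t=\frac{D_t}{B_t},\quad Y_t=e^{\delta t}H_t .
\]
For an increasing adapted process $A$ with $A_{0-}=0$, a process $Z$ and a stopping time $\rho$, put
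\begin{gather*}
\hat A_t=\int_{[0,t]}H\,dA,\qquad \pair{Z}{A}=E\int_{[0,\infty)}ZH\,dA,\\
\pair{Z}{A}_\rho=\frac1{H_\rho}E_\rho\int_{(\rho,\infty)}ZH\,dA .
\end{gather*}
Statements at $\rho$ are understood on $\{\rho<\infty\}$.

A policy is $u=(\pi,c,P,I)$. The amount $\pi$ held in the stock is predictable and locally square integrable. The consumption rate $c\ge0$ is progressive and locally integrable. Cumulative premiums $P$ and cumulative indemnities $I$ are increasing, right-continuous and adapted, with $P_{0-}=I_{0-}=0$. Cumulative \emph{expenses} are $\xi_t=\int_0^tc_s\,ds+L_t$. Wealth satisfies $X_{0-}=x$ and
\[
dX_t=\big(r(t)X_t+(\mu(t)-r(t))\pi_t\big)dt+\sigma(t)\pi_t\,dW_t-d\xi_t-dP_t+dI_t .
\]
Net premiums are given by $dN_t=dP_t/(1+\theta(t))$. We call $u$ \emph{admissible} if $X\ge0$ and
\begin{equation}\label{lapse}
E[\hat I_\rho]\le E[\hat N_{\rho-}]<\infty\qquad\text{for every stopping time }\rho\le\infty .
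\end{equation}
Thus, whatever rule the investor uses to walk away, the net premiums collected before she leaves cover in expectation the indemnities that she has received. Taking $\rho=0$ gives $I_0=0$.

Condition \eqref{lapse} is preserved by finite sums, and it includes the following contracts.
\begin{itemize}
\item A \emph{single-premium contract} is bought at a stopping time $\nu$. It pays any stream $I$ after $\nu$ with $E\hat I_\infty<\infty$, and it costs $(1+\theta(\nu))\pair{1}{I}_\nu$. If $I$ does not depend on the stock, this is the loaded expected present value of the indemnities.
\item An \emph{instantaneous contract}, as in \citet{zou}, pays $I_t=\sum_{s\le t}\iota_s(\Delta L_s)$, where $\iota$ is predictable and $0\le\iota_s(l)\le l$. Its premium is $dP_t=(1+\theta(t))\lambda(t)\int\iota_t\,dF_{\epsilon(t)}\,dt$.
\end{itemize}

Each utility $U(\cdot,i)$ is $C^1$, strictly increasing and strictly concave on $(0,\infty)$, with $U'(0+,i)=\infty$ and $U'(\infty,i)=0$. Set $U(0,i)=U(0+,i)$. Let $g(\cdot,i)$ be the inverse of $U'(\cdot,i)$, and let $\tilde U(y,i)=\sup_{c>0}(U(c,i)-cy)$, so that $\tilde U'=-g$. We assume that, for a constant $C$ and all $y>0$ and $i$,
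\begin{gather}
g(y/2,i)\le C\,(1+g(y,i)),\label{A1}\\
\psi(y):=\max_j E\Big[\int_0^\infty e^{-\delta t}\,\tilde U^+(yY_t,\epsilon(t))\,dt\,\Big|\,\epsilon(0)=j\Big]<\infty .\label{A2}
\end{gather}
These conditions hold for $\beta_i\ln c$ and for $\beta_ic^\alpha/\alpha$ with $\alpha<0$, where $\beta_i>0$. For $0<\alpha<1$ they hold if $\delta>\max_i(\alpha r_i+\frac{\alpha}{1-\alpha}\gamma_i)$, the condition used by \citet{zou}. Below, $C$ denotes constants that may change from line to line.

\begin{prob}\label{prob}
Find an admissible policy that maximizes
\[
J(u)=E\int_0^\infty e^{-\delta t}U(c_t,\epsilon(t))\,dt,
\]
and find the value $V(x)=\sup_uJ(u)$.
\end{prob}

The closed forms of \citet{zou} concern losses proportional to wealth, which we do not treat. The price of a long-term contract on such losses would depend on the investor's future actions.

\section{Verification Theorems}\label{sec_ver}

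Let $\Z$ be the convex cone of purely discontinuous martingales such that
\begin{equation}\label{cone}
0\le Z_t\le(1+\theta(s))Z_s\qquad\text{for all }s\le t .
\end{equation}
These martingales are bounded, and the nonnegative constants are among them. For $Z\in\Z$, define the \emph{ceiling} and its passage times by
\[
K_t=\inf_{s\le t}(1+\theta(s))Z_s,\qquad \rho_k=\inf\{t:K_t\le k\}.
\]
The ceiling is right-continuous and nonincreasing, and $Z_t\le K_s$ for $s\le t$.

\begin{lem}\label{lem_weak}
Let $u$ be admissible.

(a) For every bounded, nonnegative, purely discontinuous martingale $Z$, the process
\[
M^Z_t=Z_tH_tX_t+\int_{[0,t]}ZH\,(d\xi+dP-dI)
\]
is a supermartingale, and $\pair{Z}{\xi}+\pair{Z}{P}-\pair{Z}{I}\le xZ_0$.

(b) For every $Z\in\Z$,
\begin{equation}\label{chain}
\begin{split}
\pair{Z}{I}\le\pair{K_-}{I}&=\int_0^{K_0}E[\hat I_{\rho_k}]\,dk\\
&\le\int_0^{K_0}E[\hat N_{\rho_k-}]\,dk=\pair{K}{N}\le\pair{Z}{P}.
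\end{split}
\end{equation}
\end{lem}

\begin{pf}
(a) Put $A=\hat\xi+\hat P-\hat I$. By It\^o's formula, $HX+A$ is a continuous local martingale starting at $x$. Its product with $Z$ is therefore a local martingale. Since $Z_tA_t=\int_{[0,t]}Z\,dA+\int_0^tA_-\,dZ$, the process $M^Z$ is a local martingale starting at $xZ_0$. It is bounded below by $-\|Z\|_\infty\hat I_\infty$, which is integrable, so it is a supermartingale. Now use $X\ge0$ and let $t\to\infty$.

(b) We have $K_t=\int_0^{K_0}\one_{\{t<\rho_k\}}dk$ and, for $t>0$, $K_{t-}=\int_0^{K_0}\one_{\{t\le\rho_k\}}dk$. This gives the two equalities. The inequalities follow from $Z\le K_-$, from \eqref{lapse}, and from $K\le(1+\theta)Z$. \hfill$\Box$
\end{pf}

Taking $Z=1$ gives $\pair{1}{\xi}\le x$. Since $U(c,i)\le\tilde U(Y,i)+Yc$, condition \eqref{A2} shows that $J(u)\in[-\infty,\infty)$ is well defined. The next theorem shows that $\Z$ describes the budget set exactly.

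\begin{thm}\label{th_budget}
A progressive process $c\ge0$ is the consumption of an admissible policy if and only if
\begin{equation}\label{budget}
\pair{Z}{\xi}\le xZ_0\qquad\text{for all }Z\in\Z .
\end{equation}
\end{thm}

\begin{pf}
Necessity is Lemma \ref{lem_weak}. We prove sufficiency in four steps. On a finite horizon $T$, let $d\Q=D_T\,d\Po$ and $W^\Q=W+\int\kappa\,dt$. Discounted trading gains are the integrals with respect to $W^\Q$. Write $\bar A_t=\int_{[0,t]}B^{-1}dA$. For $\rho\le T$, the first inequality in \eqref{lapse} reads $E^\Q\bar I_\rho\le E^\Q\bar N_{\rho-}$.

\emph{Step 1: a finite horizon, with borrowing.} Fix an integer $T\ge1$. Let $\mathcal K\subset L^1(\F_T,\Q)$ be the convex cone of all variables
\[
G_T+\sum_j\big(\eta_j-(1+\theta(s_j))E^\Q_{s_j}\eta_j\big)-\eta .
\]
Here $G$ is a square-integrable $\Q$-martingale of trading gains, the $s_j\in[0,T)$ are finitely many deterministic dates, and $\eta_j,\eta\in L^1_+$. The functional $\Pi(f)=\inf\{a:f-a\in\mathcal K\}$ is sublinear, and
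\[
E^\Q f\le\Pi(f)\le(1+\theta(0))E^\Q f^+ .
\]
By \eqref{budget} with $Z=1$, $\bar\xi_T$ is integrable. The Hahn--Banach theorem gives $\zeta\in L^\infty(\F_T)$ such that $E^\Q[\zeta f]\le\Pi(f)$ for all $f$, with equality at $f=\bar\xi_T$.

Put $Z_t=E^\Q_{t\wedge T}\zeta$. Testing with $f=\pm1$ and $f=-\eta$ gives $Z_0=1$ and $\zeta\ge0$. Testing with $f=\pm G_T$ shows that $Z$ is purely discontinuous. As $D$ is continuous, Girsanov's theorem shows that $Z$ is also a purely discontinuous $\Po$-martingale. Testing with $f=\eta-(1+\theta(s))E^\Q_s\eta$ gives $\zeta\le(1+\theta(s))Z_s$ for $s<T$. Conditioning and right-continuity now give \eqref{cone}. Thus $Z\in\Z$, and
\[
\Pi(\bar\xi_T)=E^\Q[Z_T\bar\xi_T]=E\int_0^TZH\,d\xi\le x .
\]
Hence $\bar\xi_T-x_T\in\mathcal K$, where $x_T=x+1/T$. Take the corresponding $G$, $s_j$ and $\eta_j$. Let $\bar N^\circ$ jump by $E^\Q_{s_j}\eta_j$ at $s_j$, and let $d\bar P^\circ=(1+\theta)d\bar N^\circ$. For $t\le T$, set
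\[
X^\circ_t=x_T+G_t-\bar\xi_t-\bar P^\circ_t,\qquad R^\circ_t=\sum_{s_j\le t}E^\Q_t\eta_j .
\]
Then $R^\circ-\bar N^\circ$ is a $\Q$-martingale starting at $0$, and $R^\circ\ge\Delta\bar N^\circ$. Also $X^\circ+R^\circ+\bar\xi$ is a $\Q$-supermartingale and $X^\circ_T+R^\circ_T\ge0$. Therefore
\begin{equation}\label{total}
X^\circ_\nu+R^\circ_\nu\ge E^\Q_\nu[\bar\xi_T-\bar\xi_\nu]\qquad\text{for all stopping times }\nu\le T .
\end{equation}

\emph{Step 2: removing the borrowing.} Let $\nu=\inf\{t\le T:X^\circ_t<0\}$, with $\inf\emptyset=\infty$. Follow the plan of Step 1 before $\nu$. At $\nu$, withhold the part $q=\min(\Delta\bar P^\circ_\nu,-X^\circ_\nu)$ of the premium then due. After $\nu$, stop trading and paying premiums. Let the insurer pay
\[
\bar I_t=\big(-X^\circ_\nu-q+\bar\xi_{t\wedge T}-\bar\xi_\nu\big)\one_{\{t\ge\nu\}} .
\]
Discounted wealth is then $X^\circ\ge0$ before $\nu$, and $0$ on $[\nu,T]$. Since $\bar I_\nu=(\Delta\bar\xi_\nu-X^\circ_{\nu-})^+\le\Delta\bar\xi_\nu$, we have $dI=\phi\,d\xi$ with $\phi$ optional and $0\le\phi\le1$. By \eqref{total}, $E^\Q_\nu\bar I_T\le R^\circ_\nu-q$.

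Let $N$ be the new net premium process, and let $\rho\le T$. There are three cases.
\begin{itemize}
\item On $\{\rho<\nu\}$, we have $\bar I_\rho-\bar N_{\rho-}=-\bar N^\circ_{\rho-}\le R^\circ_\rho-\bar N^\circ_\rho$.
\item On $\{\rho=\nu\}$, either $\bar I_\nu=0$ or $q=\Delta\bar P^\circ_\nu$. In both cases $\bar I_\nu\le R^\circ_\nu-\Delta\bar N^\circ_\nu$, so $\bar I_\rho-\bar N_{\rho-}\le R^\circ_\nu-\bar N^\circ_\nu$.
\item On $\{\rho>\nu\}$, we have $\bar N_{\rho-}\ge\bar N^\circ_\nu-q$, so $E^\Q_\nu[\bar I_\rho-\bar N_{\rho-}]\le R^\circ_\nu-\bar N^\circ_\nu$.
\end{itemize}
Thus $E^\Q[\bar I_\rho-\bar N_{\rho-}]\le E^\Q[(R^\circ-\bar N^\circ)_{\rho\wedge\nu}]=0$. Keeping the new gains, premiums and indemnities constant after $T$, we obtain $(G^T,P^T,I^T)$ satisfying \eqref{lapse} and
\begin{equation}\label{approx}
x_T+G^T_t\ge\bar P^T_t+\bar\xi_t-\bar I^T_t\ge\bar P^T_t\qquad(t\le T).
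\end{equation}
In particular, $E^\Q\bar P^T_t\le x+1$ for all $t$.

\emph{Step 3: the limit $T\to\infty$.} These properties survive forward convex combinations, that is, convex combinations of terms with index at least $T$. An $L^1$-bounded sequence of nonnegative variables has forward convex combinations that converge almost surely to a finite limit \citep[Lemma A1.1]{ds}. Using this, Mazur's lemma and a diagonal argument, we may assume that $\phi^T\to\phi$ in $L^1(H\,d\xi\,d\Po)$, and that $\bar N^T_t$ and $G^T_t$ converge almost surely at all rational $t$. Put $dI=\phi\,d\xi$. Along a subsequence, $\bar I^T\to\bar I$ locally uniformly, almost surely.

Let $\bar N$ be the right-continuous regularization of the limit of $\bar N^T$. For all $t$,
\[
\bar N_{t-}\le\liminf_T\bar N^T_{t-}\le\limsup_T\bar N^T_t\le\bar N_t .
\]
Premiums cannot accumulate just before an event time. Indeed, after any stopping time, the conditional $\Q$-probability of an event within $h$ is at most $\Lambda h$. Optional projection therefore gives
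\[
E^\Q\big[(\bar N^T_{T_j-}-\bar N^T_{(T_j-h)^+})\one_{\{T_j\le t\}}\big]\le\Lambda h\,(x+1).
\]
Hence $\bar N^T_{T_j-}\to\bar N_{T_j-}$ in probability, and along a subsequence almost surely for all $j$. The loading is constant between event times. So, with $d\bar P=(1+\theta)d\bar N$, we have $\bar P^T_t\to\bar P_t$ at every continuity point $t>0$ of $\bar N$.

By Fatou's lemma, the limit of $x_T+G^T$ is a nonnegative supermartingale along the rationals. This holds on each finite horizon and under every equivalent local martingale measure for the discounted stock. Its right-continuous regularization $\mathcal V$ has the same property. Moreover $\mathcal V_0\le x$, and $\mathcal V\ge\bar P+\bar\xi-\bar I$ by \eqref{approx}. By the optional decomposition theorem \citep[Theorem 2.1]{kramkov}, such a process equals its initial value, plus trading gains $G$, minus an increasing process. We apply the theorem on successive unit intervals. Then $x+G\ge\bar P+\bar\xi-\bar I$, which means that $X\ge0$.

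\emph{Step 4: the limit satisfies \eqref{lapse}.} Fatou's lemma gives $E\hat N_\infty\le x+1$, and $I_0=0$. By monotone convergence it suffices to treat bounded $\rho>0$. Consider the time that equals $\rho$ when $\rho$ is not an event time, and $\infty$ otherwise. No martingale jumps at this time, so it is predictable. Let $\nu_j$ announce it, and put $\rho^j=\rho\wedge\nu_j$. On every path, either $\rho^j<\rho$ or $\rho^j=\rho$ is an event time. Hence $\limsup_T\bar N^T_{\rho^j-}\le\bar N_{\rho-}$. Also $\bar I_{\rho^j}\uparrow\bar I_\rho$, since $I$ jumps only at event times.

For $a>0$, apply \eqref{lapse} for $(P^T,I^T)$ at $\rho^j\wedge\inf\{t:\bar N^T_t>a\}$. This gives
\[
E^\Q\big[\bar I^T_{\rho^j}\one_{\{\bar N^T_{\rho^j-}\le a\}}\big]\le E^\Q\big[\bar N^T_{\rho^j-}\wedge a\big].
\]
Fatou's lemma on the left and its reverse on the right yield $E^\Q[\bar I_{\rho^j}\one_{\{\bar N_{\rho-}<a\}}]\le E^\Q\bar N_{\rho-}$. Let $a$ and $j$ tend to infinity. \hfill$\Box$
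\end{pf}

Define the \emph{solvency threshold}
\[
\underline x=\sup\{\pair{Z}{L}:Z\in\Z,\ Z_0=1\}\le(1+\theta(0))\pair{1}{L}<\infty .
\]
By Theorem \ref{th_budget}, admissible policies exist exactly when $x\ge\underline x$. From now on we assume $x>\underline x$, except in Proposition \ref{prop_solv}. For a bounded nonnegative martingale $Z$, put
\[
\Phi(Z)=E\int_0^\infty e^{-\delta t}\,\tilde U(Y_tZ_t,\epsilon(t))\,dt-\pair{Z}{L}+xZ_0 .
\]

\begin{thm}\label{th_ver}
(a) Suppose that $u$ is admissible, that $Z\in\Z$ is strictly positive, and that
\begin{equation}\label{foc}
c_t=g(Y_tZ_t,\epsilon(t)),\qquad\pair{Z}{\xi}=xZ_0 .
\end{equation}
Then $u$ is optimal for Problem \ref{prob}, and $V(x)=\Phi(Z)$.

(b) The functional $\Phi$ has a unique minimizer $Z$ on $\Z$. It is strictly positive, an optimal policy exists, and every optimal policy satisfies \eqref{foc} with this $Z$.
\end{thm}

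\begin{pf}
(a) We have $U(c,i)\le\tilde U(y,i)+yc$, with equality only at $c=g(y,i)$. Together with \eqref{budget}, this gives $J(u')\le\Phi(Z')$ for all admissible $u'$ and all $Z'\in\Z$. Equality holds exactly under \eqref{foc}.

(b) For $a>0$ we have $\tilde U(y,i)\ge U(a,i)-ay$. Hence, on $\Z$,
\[
\Phi(Z)\ge\frac{\min_iU(a,i)}{\delta}+\Big(x-\underline x-\frac{a(1+\theta_{\max})}{r_{\min}}\Big)Z_0 .
\]
The bracket is positive for small $a$, and $\Phi(1)<\infty$ by \eqref{A2}. So a minimizing sequence is uniformly bounded. By Mazur's lemma and Doob's inequality, forward convex combinations converge, almost surely and uniformly in $t$, to some $Z\in\Z$. By Fatou's lemma, $Z$ is a minimizer.

Put $c=g(YZ,\epsilon)$, with $g(0,i)=\infty$, and let $Z'\in\Z$. As $h\downarrow0$, the nonpositive quotients $(\tilde U(Y(Z+hZ'),\epsilon)-\tilde U(YZ,\epsilon))/h$ decrease to $-YZ'c$. Minimality and monotone convergence give $\pair{Z'}{\xi}\le xZ'_0$. With $Z'=1$ this shows that $c<\infty$, and so $Z>0$, almost everywhere. A nonnegative martingale is absorbed when it or its left limit hits zero. Therefore $Z_t>0$ and $K_t>0$ for all $t$.

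For $0<h\le1/2$, condition \eqref{A1} gives
\[
0\le\frac{\tilde U((1-h)y,i)-\tilde U(y,i)}{h}\le yg(y/2,i)\le Cy(1+g(y,i)).
\]
Comparing $Z$ with $(1-h)Z$ and using dominated convergence, we get $\pair{Z}{\xi}\ge xZ_0$. So \eqref{budget} and \eqref{foc} hold, and Theorem \ref{th_budget} supplies an optimal policy. By the equality case in (a), every optimal policy satisfies \eqref{foc} with every minimizer. This determines $c$ almost everywhere, and then $Z$ by right-continuity. \hfill$\Box$
\end{pf}

\section{Optimal Strategies}\label{sec_opt}

From now on $Z$ is the minimizer of Theorem \ref{th_ver}, $K$ is its ceiling, and
\[
\tau=\inf\{t:Z_t=K_t\}.
\]
Since $Z_0<K_0$, we have $\tau>0$.

\subsection{The timing of premiums and indemnities}

\begin{thm}\label{th_structure}
For $t\ge\tau$ we have $Z_t=K_t=K_{\tau-}$. Every optimal policy has the following properties.

(a) No indemnity is paid before $\tau$.

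(b) Premiums are paid only at times when $(1+\theta(t))Z_t=K_t$. In particular, none is paid on $[\tau,\infty)$.

(c) After $\tau$, consumption is $g(K_\tau Y_t,\epsilon(t))$, so it does not depend on later claims.
\end{thm}

\begin{pf}
By right-continuity, $Z_\tau=K_\tau$. Since $K_\tau=\min(K_{\tau-},(1+\theta(\tau))Z_\tau)$ and $Z_\tau>0$, we get $K_\tau=K_{\tau-}$. For $t\ge\tau$ we have $Z_t\le K_\tau=Z_\tau$. A bounded martingale that cannot rise is constant. This proves the first assertion and (c).

For an optimal policy, $\pair{Z}{\xi}=xZ_0$. Hence all the inequalities in Lemma \ref{lem_weak} are equalities. The first inequality in \eqref{chain} then shows that $dI$ is carried by $\{Z=K_-\}$. As $Z\le K\le K_-$, this set lies in $[\tau,\infty)$. The last one shows that $dP$ is carried by $\{(1+\theta)Z=K\}$, which is disjoint from $[\tau,\infty)$. \hfill$\Box$
\end{pf}

Part (b) describes the response to the underwriting cycle. Suppose that the market was soft at time $s$ and is hard at time $t$. Then the investor buys nothing at $t$ unless $Z_t/Z_s\le(1+\theta(s))/(1+\theta(t))$.

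We need a conditional form of the budget constraint. Fix an optimal policy, and let $R_t=\pair{1}{I-N}_t$ be the insurer's reserve, taken right-continuous. For a stopping time $\rho$, let $\Z(\rho)$ consist of the purely discontinuous martingales on $[\rho,\infty)$ that satisfy \eqref{cone} for $\rho\le s\le t$. Their initial values may be any finite $\F_\rho$-measurable variables. By restricting to events in $\F_\rho$, we may treat them as bounded. Put
\[
\Gamma_\rho(Z')=E_\rho\int_\rho^\infty e^{-\delta(t-\rho)}\,\tilde U(Y_tZ'_t,\epsilon(t))\,dt-Y_\rho\pair{Z'}{L}_\rho .
\]
Convexity of $\tilde U$ and \eqref{foc} give
\begin{equation}\label{convex}
\Gamma_\rho(Z')-\Gamma_\rho(Z)\ge Y_\rho\pair{Z-Z'}{\xi}_\rho .
\end{equation}

\begin{lem}\label{lem_cond}
Let $\rho$ be a stopping time.

(a) We have $R_\rho\ge\Delta N_\rho$. For almost every $k\in(0,K_0)$, $R_{\rho_k}=\Delta N_{\rho_k}$.

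(b) If $Z'\in\Z(\rho)$ and $Z'\le k'$ for a finite $\F_\rho$-measurable $k'$, then
\begin{equation}\label{cond}
\pair{Z'}{\xi}_\rho\le Z'_\rho X_\rho+k'R_\rho ,
\end{equation}
with equality for $(Z',k')=(Z,K_\rho)$. In particular,
\begin{equation}\label{mono}
(Z_\rho-Z'_\rho)X_\rho\le\pair{Z-Z'}{\xi}_\rho\qquad\text{whenever }Z'\le K_\rho .
\end{equation}
\end{lem}

\begin{pf}
(a) Equality in \eqref{chain} shows that \eqref{lapse} is an equality at $\rho_k$ for almost every $k$. As $K$ is positive, $\rho_k\uparrow\infty$ when $k\downarrow0$. So $E\hat I_\infty=E\hat N_\infty$, and therefore
\[
E[\hat N_{\rho-}-\hat I_\rho]=E\big[H_\rho(R_\rho-\Delta N_\rho)\one_{\{\rho<\infty\}}\big].
\]
Apply \eqref{lapse} to the time that equals $\rho$ on an arbitrary event of $\F_\rho$ and $\infty$ elsewhere. This gives $R_\rho\ge\Delta N_\rho$, and the equality at $\rho_k$ follows.

(b) The proof of Lemma \ref{lem_weak}(a), started at $\rho$, gives
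\begin{equation}\label{condwealth}
\pair{Z'}{\xi+P-I}_\rho\le Z'_\rho X_\rho .
\end{equation}
Put $K'_t=k'\wedge\inf_{\rho\le s\le t}(1+\theta(s))Z'_s$ and $\rho'_k=\inf\{t\ge\rho:K'_t\le k\}$. On $\{k<K'_\rho\}$ we have $\rho'_k>\rho$, and
\begin{multline*}
E_\rho\big[(\hat I_{\rho'_k}-\hat I_\rho)-(\hat N_{\rho'_k-}-\hat N_\rho)\big]\\
=H_\rho R_\rho-E_\rho\big[H_{\rho'_k}(R_{\rho'_k}-\Delta N_{\rho'_k})\one_{\{\rho'_k<\infty\}}\big]\le H_\rho R_\rho .
\end{multline*}
Integrating over $k\in(0,K'_\rho)$ as in \eqref{chain}, we obtain
\[
\pair{Z'}{I-P}_\rho\le\pair{K'_-}{I}_\rho-\pair{K'}{N}_\rho\le K'_\rho R_\rho\le k'R_\rho .
\]
Adding \eqref{condwealth} gives \eqref{cond}.

For $(Z,K_\rho)$, the last display consists of equalities, by Theorem \ref{th_structure} and part (a). So does \eqref{condwealth}. Indeed, the supermartingale $M^Z$ dominates the martingale $E_t\int_{[0,\infty)}ZH(d\xi+dP-dI)$ and has the same initial value, so the two coincide. Finally, \eqref{mono} follows by subtraction, with $k'=K_\rho$. \hfill$\Box$
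\end{pf}

\begin{thm}\label{th_finite}
We have $\Po(\tau<\infty)>0$. On $\{\tau=\infty\}$, optimal wealth and the consumption in \eqref{foc} tend to infinity almost surely. If
\begin{equation}\label{impatient}
\delta\ge\sum_ip_i\,(r_i+\gamma_i),
\end{equation}
then $\tau<\infty$ almost surely.
\end{thm}

\begin{pf}
\emph{Step 1: bounded wealth leads to $\tau$.} Fix $t\ge0$, $b>0$ and $j\ge1$. Define $\Q^j$ by the density
\[
D_{t+1}\,j^{\,n_{t+1}-n_t}\exp\Big(-(j-1)\int_t^{t+1}\lambda(s)\,ds\Big).
\]
Under $\Q^j$, the discounted trading gains $G$ form a continuous local martingale on $[t,t+1]$, and claims arrive there at rate $j\lambda(s)$. Work on $\{\tau>t\}$ and put $\nu=\tau\wedge(t+1)$. No indemnity is paid before $\tau$, so for $s>t$,
\[
X_t+B_t(G_{s\wedge\nu}-G_t)\ge e^{-r_{\max}}(L_{(s\wedge\nu)-}-L_t)\ge0 .
\]
The left side is thus a $\Q^j$-supermartingale. Also $L_{\nu-}-L_t\ge\sum_{t<s\le\nu}(\Delta L_s\wedge1)-1$. With $a=\min_i\lambda_i\int(l\wedge1)F_i(dl)>0$, we conclude that
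\[
e^{r_{\max}}X_t\ge ja\,\Q^j(\tau>t+1\,|\,\F_t)-1 .
\]
Choose $j$, depending only on $b$, so that $\Q^j(\tau\le t+1|\F_t)\ge1/2$ on $\{X_t\le b\}$. The second moment of the conditional density is bounded by a constant that depends only on $j$. By the Cauchy--Schwarz inequality,
\[
\Po(\tau\le t+1\,|\,\F_t)\ge h(b)>0\qquad\text{on }\{X_t\le b\},
\]
where $h(b)$ does not depend on $t$. Taking $t=0$ gives $\Po(\tau<\infty)>0$. On $\{\tau=\infty\}$, L\'evy's zero--one law gives $\Po(\tau<\infty|\F_t)\to0$. Hence $X_t\to\infty$ there, first along the rationals and then by right-continuity.

\emph{Step 2: large wealth requires small marginal utility.} Put $y=Y_tZ_t$, and let $Z'$ be the constant $Z_t/2$ on $[t,\infty)$. By the Markov property, $\Gamma_t(Z')\le\psi(y/2)$. The bounds $\tilde U(v,i)\ge U(1,i)-v$ and $Z_s\le(1+\theta_{\max})Z_t$ for $s\ge t$ give $\Gamma_t(Z)\ge-C(1+y)$. By \eqref{mono} and \eqref{convex},
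\[
X_t\le\frac2y\big(\psi(y/2)+C(1+y)\big).
\]
The right side is finite and nonincreasing in $y$. So $Y_tZ_t\to0$, and hence $c_t\to\infty$, on $\{\tau=\infty\}$.

\emph{Step 3: impatience.} Since $E_tZ_\infty=Z_t$ and $Z_\infty\le(1+\theta_{\max})Z_t$, we have $\Po(Z_\infty>0|\F_t)\ge1/(1+\theta_{\max})$. By L\'evy's law, $Z_\infty>0$ almost surely. Thus $\ln Y_t\to-\infty$ on $\{\tau=\infty\}$. Sample $\ln Y$ at the successive returns of $\epsilon$ to its initial state, or at integer times if $S=1$. The result is a random walk with integrable steps, whose mean has the sign of $\delta-\sum_ip_i(r_i+\gamma_i)$. Under \eqref{impatient}, it tends to $-\infty$ with probability zero. \hfill$\Box$
\end{pf}

\subsection{The lifetime deductible}

In general, indemnities may also compensate the investor for changes of regime, as index-linked products do. When the regime affects only the insurance market, reimbursement of actual claims is enough.

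\begin{thm}\label{th_deductible}
Suppose that $r$, $\mu$, $\sigma$ and $U$ do not depend on the regime, while $\lambda_i$, $F_i$ and $\theta_i$ may. Let
\[
m(y)=E\int_0^\infty H_t\,g(yY_t)\,dt
\]
be the wealth that has marginal utility $y$ in Merton's problem without claims. Then there is an optimal policy with
\[
I_t=\sum_{0<s\le t}(\Delta L_s-d_s)^+,\qquad d_t=X_{t-}-m(K_{t-}Y_t)\ge0 .
\]
No claim before $\tau$ exceeds the deductible. For $t>\tau$ we have $d_t=0$ and $X_t=m(K_\tau Y_t)$.
\end{thm}

\begin{pf}
The function $m$ is finite, by \eqref{A2} and $yg(y)\le2(\tilde U(y/2)-\tilde U(y))$. It is continuous and decreasing. By Brownian martingale representation, the wealth $m(kY_t)$ finances the consumption $g(kY_t)$ by trading alone. We start from any optimal policy.

\emph{Step 1: $X_t\ge m(K_tY_t)$ for $t<\tau$.} For $s\ge t$ we have $c_s\ge g(K_tY_s)$. The process $(K_t-Z_s)_{s\ge t}$ is a bounded, nonnegative, purely discontinuous martingale. Given $\F_t$, it is therefore uncorrelated with integrable functionals of $W$. Taking $Z'\equiv K_t$ in \eqref{mono}, we get
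\begin{align*}
(K_t-Z_t)X_t&\ge\frac1{H_t}E_t\int_t^\infty(K_t-Z_s)H_s\,g(K_tY_s)\,ds\\
&=(K_t-Z_t)\,m(K_tY_t).
\end{align*}
This proves the assertion at rational times, and at all times by right-continuity. Taking left limits gives $d_t\ge0$ for $t\le\tau$. For $t<\tau$ we also get $X_{t-}-\Delta L_t\ge X_t\ge m(K_{t-}Y_t)$, that is, $\Delta L_t\le d_t$.

\emph{Step 2: $X_\tau\le m(K_\tau Y_\tau)$.} For $t\ge\tau$ put $e_t=X_t-m(K_\tau Y_t)$. Equality in \eqref{condwealth} gives $e_t=\pair{1}{L-I}_t\le C$. Thus $He+\hat L-\hat I$ is a uniformly integrable martingale on $[\tau,\infty)$. It is continuous there, because $\Delta e=\Delta I-\Delta L$ after $\tau$. Multiply it by the purely discontinuous martingale
\[
Z'_t=\one_{\{n_t=n_\tau\}}\exp\int_\tau^t\lambda(v)\,dv,
\]
which is bounded on $[\tau,\tau+s]$ and vanishes once a claim occurs. The product is a martingale, so
\[
H_\tau e_\tau\le E_\tau[Z'_{\tau+s}H_{\tau+s}e_{\tau+s}]\le CH_\tau\exp(-rs).
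\]
Letting $s\to\infty$ gives $e_\tau\le0$.

\emph{Step 3: the contract.} Since $K_\tau=K_{\tau-}$ and $\Delta P_\tau=0$, we have $\Delta L_\tau-d_\tau=\Delta I_\tau-e_\tau\ge0$. Let $I'$ pay nothing before $\tau$, pay $\Delta L_\tau-d_\tau$ at $\tau$, and pay every later claim in full. Wealth at $\tau$ becomes $m(K_\tau Y_\tau)$, and Merton's portfolio then finances the same consumption as before. The two contracts have the same value at $\tau$, since
\[
\Delta L_\tau-d_\tau+\pair{1}{L}_\tau=\Delta I_\tau+\pair{1}{I}_\tau .
\]
Given $\rho$, let $\rho'=\rho$ on $\{\rho<\tau\}$ and $\rho'=\infty$ elsewhere. Then
\[
E\hat I'_\rho\le E\hat I'_{\rho'}=E\hat I_{\rho'}\le E\hat N_{\rho'-}=E\hat N_{\rho-}.
\]
So the new policy is admissible, and hence optimal. \hfill$\Box$
\end{pf}

For rare and large claims, the whole policy is explicit.

\begin{exm}\label{exm}
Let $S=1$, and suppose that $g(y)-g(y')\le a\ln(y'/y)$ for $y<y'$. This bounds absolute risk tolerance by $a$. It holds, for instance, for $U(c)=a\ln(1-e^{-c/a})$. Put
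\[
\lambda'=(1+\theta)\lambda,\qquad v=\ell\Big(1+\frac\lambda r\Big),\qquad b=\frac{\lambda'v}{r+\lambda'} .
\]
Assume that every claim is at least $b+\frac ar\ln(1+\theta)$. For claims of constant size $\ell$, this holds when $(1+\theta)\lambda^2<r^2$ and $\ell$ is large.

Let $\zeta_t=e^{-\lambda\theta t}$ before the first claim $T_1$, and $\zeta_t=(1+\theta)e^{-\lambda\theta T_1}$ from then on. Then $\zeta\in\Z$ and $\pair{\zeta}{L}=b$. Define
\[
f(y)=E\int_0^\infty H_t\zeta_t\,g(yY_t\zeta_t)\,dt .
\]
Choose $z$ with $f(z)+b=x$, and put $y_t=zY_te^{-\lambda\theta t}$. We claim that $Z=z\zeta$, that $\tau=T_1$, and that an optimal policy before $T_1$ is given by
\[
X_t=f(y_t)+b,\qquad d_t=X_t-m((1+\theta)y_t),\qquad dP_t=\lambda'(v-d_t)\,dt .
\]
The insurer pays the first claim less $d_{T_1}$, and all later claims in full.

To check this, note that $\zeta$ is independent of $W$ and $E[\zeta_t\ln\zeta_t]\ge0$. Hence
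\[
0\le f(y)-m((1+\theta)y)\le a\int_0^\infty e^{-rt}E\Big[\zeta_t\ln\frac{1+\theta}{\zeta_t}\Big]dt\le\frac ar\ln(1+\theta).
\]
So $d_t$ is positive and at most the smallest claim. Before its size is known, a first claim at time $t$ costs the insurer $v-d_t$ in present and future payments. This gives \eqref{lapse}. Conditioning on $T_1$ gives
\[
f(z)=E\int_0^\infty e^{-\lambda't}H_t\big(g(y_t)+\lambda'm((1+\theta)y_t)\big)dt .
\]
By martingale representation, $f(y_t)$ therefore finances the outflow $g(y_t)+\lambda'(m((1+\theta)y_t)-f(y_t))$. The constant $b$ finances $rb=\lambda'(v-b)$. The sum of these outflows is consumption plus premium. Finally, $\pair{z\zeta}{\xi}=z(f(z)+b)=zx$, so Theorem \ref{th_ver}(a) applies.
\end{exm}

\section{Economic Analysis}\label{sec_econ}

\subsection{Impact of the loading and risk aversion on long-run consumption}

\citet{zou} observed that the claim frequency does not enter their deductible, expressed as a fraction of wealth. Long-term contracts have a much stronger invariance. Let $\mathcal U$ be uniform on $(0,1)$.

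\begin{thm}\label{th_law}
Assume that $\tau<\infty$ almost surely, as is the case under \eqref{impatient}.

(a) If $S=1$, then $Z_\tau/Z_0$ has the law of $(1+\theta)\,\mathcal U^{\theta}$.

(b) For any $S$, $Z_\tau/Z_0$ dominates $(1+\theta_{\min})\,\mathcal U^{\theta_{\min}}$ in convex order.
\end{thm}

The main point is that a claim never produces a new record low of $Z$.

\begin{lem}\label{lem_cont}
If $S=1$, then $K$ is continuous.
\end{lem}

\begin{pf}
For $y>0$ let $w(y)=\inf\{\Gamma_0(Z'):Z'\in\Z,\ Z'_0=y\}$. This function is finite and convex. Let $w'$ be its right derivative. After a finite stopping time $\rho$, the increments of $(W,L)$ are independent of $\F_\rho$ and have their original law. If the past is frozen, $Y_\rho Z_{\rho+\cdot}$ is therefore an element of $\Z$ for these increments. So $\Gamma_\rho(Z)\ge w(Y_\rho Z_\rho)$. Conversely, shift a near-minimizer for $w(y)$ to time $\rho$ and divide it by $Y_\rho$. This gives $Z'\in\Z(\rho)$ with $Y_\rho Z'_\rho=y$ and $\Gamma_\rho(Z')$ arbitrarily close to $w(y)$. We use these $Z'$ twice, always with rational $y$.

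\emph{Step 1: an upper bound on wealth.} Let $t$ be rational. On $\{y<Y_tK_t/(1+\theta)\}$ we have $Z'\le(1+\theta)y/Y_t<K_t$ and $y<Y_tZ_t$. By \eqref{mono} and \eqref{convex},
\[
(Y_tZ_t-y)X_t\le w(y)-w(Y_tZ_t).
\]
Convexity gives $X_t\le-w'(y)$. Taking left limits, we find that almost surely, for all $t>0$,
\begin{equation}\label{upper}
X_{t-}\le-w'(y)\qquad\text{whenever }y<Y_tK_{t-}/(1+\theta).
\end{equation}

\emph{Step 2: a lower bound at a jump.} The ceiling can jump only at a claim time $\rho=T_j$. Work on $\{K_\rho<K_{\rho-}\}$. There $\rho<\tau$ and $K_\rho=(1+\theta)Z_\rho$. Also $\rho=\rho_k$ for all $k$ in an interval. Lemma \ref{lem_cond}(a), applied along a countable dense set of $k$, gives $(1+\theta)R_\rho=\Delta P_\rho$. Put
\[
x'=X_\rho+\Delta P_\rho=X_{\rho-}-\Delta L_\rho .
\]
With $k'=(1+\theta)Z'_\rho$, inequality \eqref{cond} becomes $\pair{Z'}{\xi}_\rho\le Z'_\rho x'$, with equality for $Z$. By \eqref{convex},
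\[
w(y)-w(Y_\rho Z_\rho)\ge(Y_\rho Z_\rho-y)\,x' .
\]
For $y>Y_\rho Z_\rho$, convexity gives $x'\ge-w'(y)$. Choose $y$ strictly between $Y_\rho Z_\rho$ and $Y_\rho K_{\rho-}/(1+\theta)$. Then \eqref{upper} yields $X_{\rho-}\le x'=X_{\rho-}-\Delta L_\rho$. This is impossible, so $\{K_\rho<K_{\rho-}\}$ is null. \hfill$\Box$
\end{pf}

\noindent\textsc{Proof of Theorem \ref{th_law}.} We have $Z_\infty=K_\infty=Z_\tau$. Let $k\in(0,K_0)$ not be an atom of $K_\infty$ or of any $K_{T_j-}$. This excludes only countably many $k$. Then $\{\rho_k<\infty\}=\{Z_\tau\le k\}$ almost surely. On this event, either $(1+\theta)Z$ is continuous at $\rho_k$, or $K_{\rho_k-}>k$. In both cases
\[
(1+\theta(\rho_k))Z_{\rho_k}=K_{\rho_k}\le k .
\]
Optional stopping therefore gives
\begin{equation}\label{bary}
E[Z_\tau\one_{\{Z_\tau\le k\}}]=E[Z_{\rho_k}\one_{\{\rho_k<\infty\}}]\le\frac{k}{1+\theta_{\min}}\,\Po(Z_\tau\le k).
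\end{equation}
Put $\varphi(k)=E(k-Z_\tau)^+$ and $\chi=1+1/\theta_{\min}$. Then \eqref{bary} reads $k\varphi'(k)\le\chi\varphi(k)$. So $k^{-\chi}\varphi(k)$ is nonincreasing on $(0,K_0]$. Let $k_1=(1+\theta_{\min})Z_0\le K_0$. Jensen's inequality gives $\varphi(k)\ge k-Z_0$ for all $k$, and hence
\[
\varphi(k)\ge\begin{cases}(k_1-Z_0)(k/k_1)^{\chi},&0<k\le k_1,\\ k-Z_0,&k\ge k_1 .\end{cases}
\]
The right side equals $E(k-k_1\mathcal U^{\theta_{\min}})^+$. Both $Z_\tau$ and $k_1\mathcal U^{\theta_{\min}}$ have mean $Z_0$, so (b) follows.

If $S=1$, then $K_{\rho_k}=k$ by Lemma \ref{lem_cont}, so \eqref{bary} is an equality and $k^{-\chi}\varphi(k)$ is constant on $(0,K_0]$. Moreover $Z_\tau\le K_0=k_1$, so $\varphi(k)=k-Z_0$ for $k\ge k_1$. The last display is then an equality, which proves (a). \hfill$\Box$

\medskip
Consider one regime, $\delta\ge r+\gamma$, and $U(c)=c^\alpha/\alpha$ subject to \eqref{A2}, where $\alpha=0$ stands for the logarithm. A Merton investor without claims who starts from $c_0$ consumes $c_0Y_t^{-1/(1-\alpha)}$. The ratio of optimal consumption to this benchmark is $\varrho_t=(Z_t/Z_0)^{-1/(1-\alpha)}$. Put $\varrho_*=(1+\theta)^{-1/(1-\alpha)}$.

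Premiums are paid only when $\varrho$ is at its running maximum. When $\varrho$ first falls to $\varrho_*$ times that maximum, it is frozen for life. Its final value satisfies
\[
\Po(\varrho_\infty>s)=(s/\varrho_*)^{-(1-\alpha)/\theta},\qquad s\ge\varrho_* .
\]
Long-run inequality among identical investors is thus exactly Pareto. Neither the frequency nor the severity of claims enters the law.

The number $\varrho_*$ also appears in the proportional-loss solution of \citet{zou}, where $1-\varrho_*$ is the largest fraction of wealth lost on \emph{each claim}. Here $1-\varrho_*$ is the largest drawdown of $\varrho$ over a \emph{whole life}.

\subsection{Impact of long-term contracts on value function}

Let $V_1(x)$ be the supremum of $J$ over admissible policies that use an instantaneous contract, with $\sup\emptyset=-\infty$. Let $Z'$ be a bounded, nonnegative, purely discontinuous martingale with $Z'_t\le(1+\theta(t))Z'_{t-}$ at claim times. For an instantaneous contract, compensating the jumps gives $\pair{Z'}{I}\le\pair{Z'}{P}$. By Lemma \ref{lem_weak}(a), every such policy satisfies
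\begin{equation}\label{short}
\pair{Z'}{\xi}\le xZ'_0,\qquad\text{and hence}\qquad V_1(x)\le\Phi(Z').
\end{equation}

\begin{thm}\label{th_gap}
For every $x>\underline x$ we have $V_1(x)<V(x)$.
\end{thm}

\begin{pf}
By Theorem \ref{th_finite}, there is a $t$ such that $A=\{\tau\le t\}$ has positive probability. Let $\nu$ be the first claim time after $t$, capped at $t+1$. Put $M_s=0$ for $s\le t$, and
\[
M_s=\one_A\Big(n_{s\wedge\nu}-n_t-\int_t^{s\wedge\nu}\lambda(v)\,dv\Big),\qquad s\ge t .
\]
This martingale is bounded, and on $A$ the process $Z$ is constant after $t$. So for small $h>0$, $Z'=Z(1+hM)$ meets the conditions for \eqref{short}. By \eqref{A1} and dominated convergence, the derivative of $\Phi(Z(1+hM))$ at $h=0$ is $-\pair{ZM}{\xi}$.

Given $\F_t$ and the whole paths of $W$ and $\epsilon$, each $M_s$ has mean zero. On $A$, the variables $Z_s$, $H_s$ and $c_s$ for $s\ge t$ are functions of this information. Hence consumption contributes nothing to $\pair{ZM}{\xi}$, and neither does $E\int ZHM_-\,dL$. What remains is
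\[
\pair{ZM}{\xi}=E[\one_AZ_tH_\nu\Delta L_\nu]>0 .
\]
Thus $V_1(x)\le\Phi(Z')<\Phi(Z)=V(x)$ for small $h$. \hfill$\Box$
\end{pf}

The advantage can also be measured by the capital needed for solvency.

\begin{prop}\label{prop_solv}
Let $S=1$, and suppose that claims have a finite second moment $\ell^{(2)}$. Solvency with an instantaneous contract requires $x\ge(1+\theta)\lambda\ell/r$, whereas
\[
\underline x\le\frac{\lambda\ell}{r}+\sqrt{\frac{\theta\lambda\ell^{(2)}}{2r}} .
\]
\end{prop}

\begin{pf}
Apply the first inequality in \eqref{short} to $(1+\theta)^{n_t}e^{-\lambda\theta t}$, stopped at $T_j$. Letting $j\to\infty$ gives the first assertion.

Now let $Z'\in\Z$ with $Z'_0=1$. Under $\Q$, the variable $Z'_T$ has mean $1$ and lies in $[0,1+\theta]$, so its variance is at most $\theta$. The variable $\bar L_T$ has mean at most $\lambda\ell/r$ and variance at most $\lambda\ell^{(2)}/(2r)$. Apply the Cauchy--Schwarz inequality to the covariance in $E\int_0^TZ'H\,dL=E^\Q[Z'_T\bar L_T]$, and let $T\to\infty$. \hfill$\Box$
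\end{pf}

For example, take unit claims with $\lambda=1$, $r=0.04$ and $\theta=0.25$. The fair value of the claims is $25$. Instantaneous contracts require at least $6.25$ more, while long-term contracts require at most $1.77$ more. If claims are scaled down and their frequency is scaled up in proportion, the first margin is unchanged and the second tends to zero.

\section{Conclusions}\label{sec_con}

We have answered Arrow's question in a continuous-time economy with investment and regime switching, for wealth-independent claims and under a solvency constraint. Once contracts of all maturities are available, instantaneous cover with a deductible on each claim is strictly suboptimal. The investor pays premiums only at record lows of her loaded, normalized marginal utility. She meets claims from her own wealth until her normalized marginal utility reaches the ceiling, and from then on she is fully insured at no further cost.

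Under the impatience condition, this happens almost surely. With one regime, the law of the final relative level then depends only on the loading. With several regimes, it is at least as dispersed as it would be in a one-regime economy with the smallest loading.

These conclusions rely on an insurer that commits and does not default, and on claims that the investor cannot influence. Outside Example \ref{exm}, the martingale $Z$ is identified as the unique solution of a convex problem, and we have no closed form for it.

\end{document}
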